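# The Price of Private Advice in Block Building

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the builder region game of Öz et al., $K$ identical block builders choose locations and split each transaction's value equally among those who receive it. At a pure Nash equilibrium, no builder earns more than twice as much as another, and the Herfindahl–Hirschman Index (HHI) of rewards is at most $9/(8K)$. We ask what remains of these guarantees when locations are correlated, through a coordinator's private advice or through no-regret learning.

For both correlated and coarse correlated equilibria, we show that the worst-case ratio between two builders' expected rewards is $(2-\sqrt2)\sqrt K+O(1)$. The HHI nevertheless stays below $1.347/K$, and for large $K$ it can exceed $1.343/K$ and $1.346/K$, respectively. If each source reaches exactly the builders in its own region, the two concepts separate: the worst-case ratio falls to $(2K)^{1/3}+O(1)$ for correlated equilibria and is unchanged for coarse correlated ones.

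**Keywords:** block building, correlated equilibrium, coverage game, reward concentration

## 1 Introduction

Protocols with several concurrent block builders aim to spread both control and revenue across many operators. Revenue depends on location, because a builder can include only the transactions that reach it in time. Öz, Wu, Correia, Yang, Mazorra, and Leonardos [15] model this as a stochastic coverage game and prove two kinds of guarantees for its pure Nash equilibria. Welfare is at least half of the optimum. Rewards are also nearly equal: they differ by a factor of at most $2$, and their HHI exceeds the egalitarian value by at most $12.5\%$.

Builders need not choose their locations independently, however. A relay or hosting provider may advise each customer where to operate in the next round, and it may own a builder itself. Advice that every builder is willing to follow is a correlated equilibrium. Correlation also arises without an adviser, in the long-run play of builders who learn from a shared history. As noted in [15], the welfare guarantee survives such correlation. The concentration guarantees are proved only for pure Nash equilibria.

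This leads to our question: *how rich can a coordinator make a favored builder by advice alone, when the builders are identical and each is free to ignore it?*

The coordinator can clear a valuable location for its favorite and keep secret which location it has cleared. A rival that guesses wrong joins a crowd and loses a little, which can offset the large gain from guessing right. We determine how far this can be pushed, up to an additive constant. Write
$$\kappa:=2-\sqrt2\approx0.586 .$$
Our contributions are the following. Equal splitting is assumed unless stated otherwise.

- We prove an inequality satisfied by the rewards in every coarse correlated equilibrium (Theorem 7). It implies that no builder earns more than $\kappa\sqrt K+2.18$ times as much as another. For every $K\ge19$, some instance has a correlated equilibrium with ratio at least $\kappa\sqrt K-1$.
- We show that aggregate concentration is robust. The HHI is less than $34.7\%$ above the egalitarian value, and any $r$ builders earn at most a fraction $\kappa\sqrt{r/K}+2.18\,r/K$ of all rewards.
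- We solve the case of *local reception*, in which each source reaches exactly its own region. There the worst-case ratio is $(2K)^{1/3}+O(1)$ for correlated equilibria but $\kappa\sqrt K+O(1)$ for coarse correlated equilibria.
- We show that, for infinitely many $K$, a ratio above $\sqrt K/2$ occurs even with identical sources and metric latencies. This holds for every sharing rule with equal, positive, nonincreasing shares that pays a sole includer in full and never pays out more than the transaction's value.

| Solution concept | Worst-case reward ratio | Worst-case $K\cdot\mathrm{HHI}$, large $K$ |
|---|---|---|
| Nash ([15] and Proposition 3) | $2$ | $1.125$ |
| Correlated, local reception | $(2K)^{1/3}+O(1)$ | below $1.347$ |
| Correlated, general reception | $\kappa\sqrt K+O(1)$ | between $1.343$ and $1.347$ |
| Coarse correlated, local or general | $\kappa\sqrt K+O(1)$ | between $1.346$ and $1.347$ |

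### 1.1 Related work

**Geography of block building.** The model and the two concentration measures are taken from [15]. Babel, Milionis, and Xue [3] study location equilibria when proposers must also reach a quorum of attesters. Moallemi, Pai, Robinson, and Schlegel [13] derive location incentives from information rents in an auction. Both papers analyze Nash equilibria of other location games.

**Coverage games and inequality.** Equal sharing of covered value is the payoff structure of market sharing games [10], which are valid utility games in the sense of Vetta [18]. The ratio of extreme payoffs at Nash equilibrium has been studied as utility uniformity [6] and as an inequality ratio in network formation [12].

**Correlation and learning.** Smoothness extends welfare bounds to coarse correlated equilibria [16]. Other work measures how much correlation can raise or lower welfare and revenue [1, 5, 7], or characterizes when a Nash equilibrium can be improved by correlation [17].

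The closest precedent for our approach is due to Blum, Hajiaghayi, Ligett, and Roth [4]. They show that a no-regret player in a generalized Hotelling game secures about half of an equal share, using deviations that copy other players' past actions. Our Lemma 5 uses the same kind of deviation. A floor of half an equal share still allows one player to take about half of the total, whereas our results control the top of the reward distribution. We know of no earlier tight bound of this kind for correlated equilibria of coverage games.

## 2 Model

### 2.1 Sources, regions, and rewards

We recall the game of [15]. There are builders $\mathcal B=\{1,\dots,K\}$, a finite set of regions $\mathcal R$, and finitely many sources. Source $I$ lies in region $r(I)$. During a round $[0,\Delta]$, it emits transactions of expected total value $\Lambda_I$, spread over time with density $\rho_I$.

Call a pair $e=(I,t)$ an *item*, and let $\mu$ be the finite measure on items given by $\Lambda_I\rho_I(t)\,dt$. A builder in region $i$ receives item $e$ with probability
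$$q_e(i)=\Pr\big(D_{r(I)\to i}\le\Delta-t\big),$$
where the law of the latency $D_{k\to i}$ may depend arbitrarily on the ordered pair $(k,i)$. Any constant reception probability $q$ is realized by a latency that equals $0$ with probability $q$ and $2\Delta$ otherwise.

Each builder $b$ chooses a region $s_b$. Given the profile $\mathbf s$ and an item $e$, the reception indicators $X_b$ are independent with means $q_e(s_b)$. Put $n=\sum_bX_b$. Under *equal splitting*,
$$u_b(\mathbf s)=\int\mathbb E\Big[\frac{X_b}{n}\Big]\,d\mu(e),\qquad \frac00:=0. \tag{1}$$
Welfare is the covered value,
$$W=\int\Pr(n\ge1)\,d\mu=\sum_bu_b .$$
We assume that some region receives positive expected value.

An instance has *local reception* if $q_{(I,t)}(i)$ equals $1$ for $i=r(I)$ and $0$ otherwise. This idealizes a round that is shorter than every inter-region latency. All the tightness examples in [15] have this form.

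### 2.2 Equilibria and concentration

For a distribution $\sigma$ on $\mathcal R^K$, write $u_b=\mathbb E_{\mathbf s\sim\sigma}[u_b(\mathbf s)]$. The formulas above remain valid when the expectation includes the draw of $\mathbf s$.

**Definition 1 (Correlated equilibria [2, 14]).** The distribution $\sigma$ is a *correlated equilibrium* (CE) if, for all builders $b$ and regions $i,j$,
$$\mathbb E\big[\mathbf 1\{s_b=i\}\big(u_b(\mathbf s)-u_b(j,\mathbf s_{-b})\big)\big]\ge0 .$$
It is a *coarse correlated equilibrium* (CCE) if $u_b\ge\mathbb E[u_b(j,\mathbf s_{-b})]$ for all $b$ and $j$.

In a CE, a coordinator draws $\mathbf s$ and tells each builder only its own region. Every CE is a CCE. If all builders have vanishing external regret, every limit point of their empirical distribution of play is a CCE. With vanishing swap regret, it is a CE [8, 11].

Let $u_{\min}$ and $u_{\max}$ be the smallest and largest $u_b$. In a CCE we have $u_{\min}>0$, since a builder keeps at least a $1/K$ share of whatever it receives.

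**Definition 2 (Dispersion and concentration).** The *dispersion* of $\sigma$ is $u_{\max}/u_{\min}$. Its HHI is $\sum_b(u_b/W)^2$, which equals $1/K$ when rewards are equal.

## 3 Dispersion and Concentration under Correlation

We first identify what breaks the Nash guarantees. We then prove the general upper bounds, show that they are tight or nearly so, and treat local reception. Proofs appear in Appendix A.

### 3.1 Public and private advice

The argument of [15] extends directly to independent or public randomization.

**Proposition 3 (Lotteries over Nash equilibria).** If $\sigma$ is a convex combination of mixed Nash equilibria, then $u_{\max}\le2u_{\min}$ and $\mathrm{HHI}\le9/(8K)$.

Private advice breaks both bounds in a small instance.

**Example 4 (Ten builders).** Take four regions with local reception, each with a source of value $3$. The coordinator sends its favorite to a uniformly random region. It divides the other nine builders uniformly at random into three triples, one for each remaining region.

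The favorite earns $3$ and everyone else earns $1$. A builder that leaves its triple finds the favorite with probability $1/3$, so it earns
$$\tfrac13\cdot\tfrac32+\tfrac23\cdot\tfrac34=1 .$$
The advice is therefore a CE. Its dispersion is $3$, and its HHI is $1/8>9/80$.

### 3.2 A concentration inequality for coarse correlated equilibria

Fix a CCE. For each item define
$$\theta_e:=\mathbb E\Big[\frac1{n+1}\,\Big|\,n\ge1\Big],$$
with $\theta_e:=1/2$ if the item is never covered. This is a lower bound on the expected share available to a newcomer who receives the item and does not know the profile.

**Lemma 5 (Imitation bound).** In a CCE, every builder $b$ satisfies
$$c_b:=\int\theta_e\,\mathbb E[X_b]\,d\mu\le u_{\min}.$$

Each builder thus has a budget of $u_{\min}$, and receiving item $e$ costs $\theta_e$ and returns $1/n$. The next lemma limits how often the rate of return $1/(n\theta_e)$ can be high. Set
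$$h:=2.18,\qquad \varphi(y):=(y-1)(y-h)_+\quad(y\ge0).$$
The function $\varphi$ is nonnegative and convex, and it vanishes on $[0,h]$.

**Lemma 6 (Single-item inequality).** Let $n$ be a bounded random positive integer, and let $\theta=\mathbb E[1/(n+1)]$. Then
$$\mathbb E\Big[n\theta\,\varphi\Big(\frac1{n\theta}\Big)\Big]\le\kappa^2\big(2\theta\,\mathbb E[n]-1\big).$$

Jensen's inequality combines the two lemmas into our main bound.

**Theorem 7 (Concentration inequality).** In every CCE under equal splitting, the relative rewards $y_b=u_b/u_{\min}$ satisfy
$$\sum_{b\in\mathcal B}(y_b-1)(y_b-h)_+\;\le\;\kappa^2\sum_{b\in\mathcal B}(2-y_b).$$

**Corollary 8 (Dispersion, top shares, and HHI).** In every CCE under equal splitting:

1. $u_{\max}/u_{\min}\le\kappa\sqrt K+2.18$;
2. any $r$ builders together earn at most $\big(\kappa\sqrt{r/K}+2.18\,r/K\big)W$;
3. $\mathrm{HHI}<1.347/K$.

**Interpretation.** Raising one builder to a large multiple $y$ of the minimum reward takes at least about $y^2/\kappa^2$ other builders. The HHI also weights that builder by $y^2$. This is why dispersion can grow without bound while the HHI stays within a constant factor of $1/K$.

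### 3.3 Tightness

**Proposition 9 (Tightness for correlated equilibria).** Let $r\ge1$ and $K\ge19r$. Under equal splitting, there is an instance and a CE in which $K-r$ builders earn $1$ and the remaining $r$ earn $v$, where
$$\kappa\sqrt{K/r}-1\le v\le\kappa\sqrt{K/r}.$$
This CE covers a fraction $1-O(\sqrt{r/K})$ of all emitted value.

For $r=1$, this matches part 1 of Corollary 8 up to an additive constant. It also gives $K\cdot\mathrm{HHI}\to1+\kappa^2=7-4\sqrt2>1.343$. For $r=o(K)$, it matches the leading term of part 2.

That construction uses asymmetric random latencies. The square-root growth requires neither those latencies nor equal splitting. Following the distribution rules of covering games [9], suppose each of $n$ includers receives a fraction $f(n)$ of a transaction's value. Call $f$ *admissible* if it is nonincreasing, $f(1)=1$, and $0<f(n)\le1/n$. This class contains equal splitting, as well as rules that burn part of a duplicated fee.

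**Proposition 10 (Identical sources and other sharing rules).** Let $K=m^2+m+1$ with $m\ge2$. There is an instance with deterministic metric latencies and one unit-value, uniformly emitting source per region, together with a distribution $\sigma$, such that for every admissible $f$, $\sigma$ is a CE with dispersion above $\sqrt K/2$.

### 3.4 Local reception

With local reception, a CE must keep the number of builders per unit of value close to a common level across the valuable regions. This lowers the exponent.

**Theorem 11 (Cube-root bound).** Under equal splitting and local reception, every CE satisfies
$$u_{\max}/u_{\min}\le(2K)^{1/3}+3.$$

**Proposition 12 (Tightness of the cube-root bound).** For every $K\ge4$, there is an instance with equal splitting and local reception that has the following CE. Every source is covered, one builder earns $\lfloor(2K)^{1/3}\rfloor$, and all others earn $1$.

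Coarse correlated equilibria face no such restriction, because a builder can be compensated for a crowded assignment by a good assignment in another draw.

**Proposition 13 (Coarse correlated equilibria with local reception).** Under equal splitting, as $K\to\infty$, there are instances with local reception that have a CCE of dispersion $\kappa\sqrt K-O(1)$. There are also such instances with a CCE for which
$$K\cdot\mathrm{HHI}\to\frac{75+41\kappa^2}{60}\Big(\frac{20}{21}\Big)^2>1.346 .$$

**Interpretation.** With local reception, the kind of learning guarantee matters for equality. Vanishing swap regret limits long-run dispersion to order $K^{1/3}$, while vanishing external regret permits order $K^{1/2}$. The factor-$2$ welfare guarantee is the same for both.

## 4 Discussion

### 4.1 Implications for protocol design

Coverage and the HHI are poor tests for favoritism. In Proposition 12, coverage is perfect and $K\cdot\mathrm{HHI}\to1$, yet one builder earns an unbounded multiple of what the others earn. An audit should therefore examine the largest reward directly.

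Advice alone cannot give a small group most of the revenue. By Corollary 8, any group of at most $K/8$ builders earns less than half of all rewards.

Secrecy is essential to the lower bounds. If the whole recommended profile is announced before the builders move, they all follow it only if it is a pure Nash equilibrium. Proposition 3 then restores the factor $2$. By contrast, no admissible change to the sharing rule keeps dispersion bounded.

### 4.2 Future work

**Exact constants.** We have not determined the limiting HHI constants beyond the intervals in the table. We also leave open whether correlated equilibria attain the constant $\kappa$ with metric latencies.

**Learning dynamics.** Our upper bounds apply to all no-regret play. We do not show that any particular learning algorithm reaches the extreme equilibria.

### 4.3 Scope and limitations

As in [15], the builder set is fixed, blocks have unlimited capacity, and deviations are unilateral. The lower bounds are worst-case constructions whose number of regions grows with $K$. They assume that the coordinator commits to a known distribution, and that builders cannot observe one another's current regions before choosing.

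## 5 Conclusion

The two equality guarantees of the builder region game respond differently to correlation. Under equal splitting, the HHI bound weakens only from $1.125/K$ to less than $1.347/K$. The worst-case reward ratio rises from $2$ to $(2-\sqrt2)\sqrt K+O(1)$, or to $(2K)^{1/3}+O(1)$ for correlated equilibria with local reception.

## References

1. I. Ashlagi, D. Monderer, M. Tennenholtz. On the value of correlation. *JAIR* 33, 2008.
2. R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.* 1, 1974.
3. K. Babel, J. Milionis, E. Xue. On the geographic incentives of multiple concurrent proposers. arXiv:2609.33958, 2026.
4. A. Blum, M. Hajiaghayi, K. Ligett, A. Roth. Regret minimization and the price of total anarchy. *STOC*, 2008.
5. M. Bradonjić, G. Ercal, A. Meyerson, A. Roytman. The price of mediation. *DMTCS* 16(1), 2014.
6. M. Feldman, K. Lai, L. Zhang. A price-anticipating resource allocation mechanism for distributed shared clusters. *EC*, 2005.
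7. M. Feldman, B. Lucier, N. Nisan. Correlated and coarse equilibria of single-item auctions. arXiv:1601.07702, 2016.
8. D. Foster, R. Vohra. Calibrated learning and correlated equilibrium. *Games Econ. Behav.* 21, 1997.
9. M. Gairing. Covering games: approximation through non-cooperation. *WINE*, 2009.
10. M. Goemans, L. Li, V. Mirrokni, M. Thottan. Market sharing games applied to content distribution in ad-hoc networks. *MobiHoc*, 2004.
11. S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.
12. S. Johnson, R. D'Souza. Inequality and network formation games. arXiv:1303.1434, 2013.
13. C. Moallemi, M. Pai, D. Robinson, C. Schlegel. The geography of (concurrent) block proposing. arXiv:2610.18812, 2026.
14. H. Moulin, J.-P. Vial. Strategically zero-sum games. *Int. J. Game Theory* 7, 1978.
15. B. Öz, F. Wu, L. Correia, S. Yang, B. Mazorra, S. Leonardos. The price of decentralization in block building. *AFT*, 2026. arXiv:2606.01874.
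16. T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62(5), 2015.
17. K. Rudov, F. Sandomirskiy, L. Yariv. Extreme equilibria: the benefits of correlation. arXiv:2604.27258, 2026.
18. A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

## A Omitted Proofs

Throughout, $\beta:=\sqrt2-1$, so that $\kappa+\beta=1$ and $\kappa=\sqrt2\,\beta$.

**Proof of Proposition 3.** First let $\sigma$ be a mixed Nash equilibrium, and fix builders $b\ne c$. For an item, let $n'$ count its receivers outside $\{b,c\}$. Since $X_b$ is independent of $n'$,
$$u_b\le\int\mathbb E[X_b]\,\mathbb E\Big[\frac1{n'+1}\Big]d\mu .$$
If $c$ deviates to an independent draw from the strategy of $b$, it earns at least
$$\int\mathbb E[X_b]\,\mathbb E\Big[\frac1{n'+2}\Big]d\mu\ge\frac{u_b}2 .$$
Hence $u_b\le2u_c$. These linear inequalities are preserved under convex combinations.

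Now $y_b=u_b/u_{\min}\in[1,2]$, so $y_b^2\le3y_b-2$. With $\tau=K/\sum_by_b$, this gives $K\cdot\mathrm{HHI}\le3\tau-2\tau^2\le9/8$. ∎

**Proof of Lemma 5.** Let $p$ be a builder with $u_p=u_{\min}$. We have $\theta_e\le\mathbb E[1/(n+1)]$, because $1/(n+1)$ is largest at $n=0$. For every region $i$, the CCE condition therefore gives
$$u_{\min}\ge\int q_e(i)\,\mathbb E\Big[\frac1{1+n-X_p}\Big]d\mu\ge\int q_e(i)\,\theta_e\,d\mu .$$
Average over $i$ with weights $\Pr(s_b=i)$, and use $\sum_i\Pr(s_b=i)\,q_e(i)=\mathbb E[X_b]$. ∎

**Proof of Lemma 6.** Note that $0<\theta\le1/2$, and put $\alpha=1+\sqrt{1/2-\theta}$.

*Step 1: A polynomial inequality.* We claim that for $x\in[0,1]$,
$$(1+x^2)(2-h+hx^2)\le4x^2(\kappa x+\beta)^2. \tag{2}$$
Using $\kappa+\beta=1$, the right side minus the left side equals $(1-x)G(x)$, where
$$G(x)=(h-4\kappa^2)x^3+(h+4\beta^2-4)x^2+(h-2)x+(h-2).$$
Here $h-4\kappa^2>0.807$, $h+4\beta^2-4>-1.1338$, and $h-2=0.18$. So each coefficient of $G$ is at least the corresponding coefficient of
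$$(x-0.85)^2(0.807x+0.238)=0.807x^3-1.1339x^2+0.1784575x+0.171955 .$$
Thus $G\ge0$ on $[0,1]$, which proves (2).

*Step 2: A pointwise bound.* We claim that for every real $z\ge\theta$,
$$z\,\varphi(1/z)\le2\kappa^2\,\frac{(\alpha-z-\theta)^2}{z+\theta}. \tag{3}$$
If $z\ge1/h$, the left side is zero. Otherwise $z<1/2$, and we set $x=\sqrt{1-2z}$. The left side equals
$$\frac{(1-z)(1-hz)}z=\frac{(1+x^2)(2-h+hx^2)}{4z}.$$
Since $\theta\le z$, we have $z+\theta\le2z$ and $\alpha-z-\theta\ge x^2+x/\sqrt2>0$. So the right side of (3) is at least
$$\frac{\kappa^2(x^2+x/\sqrt2)^2}{z}=\frac{x^2(\kappa x+\beta)^2}z .$$
Now (3) follows from (2).

*Step 3: Take expectations.* Apply (3) with $z=n\theta$. The definition of $\theta$ gives $\mathbb E[1/(z+\theta)]=1$. Hence
$$\mathbb E\Big[\frac{(\alpha-z-\theta)^2}{z+\theta}\Big]=\alpha^2-2\alpha+\theta\,\mathbb E[n]+\theta=\theta\,\mathbb E[n]-\frac12,$$
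where we used $(\alpha-1)^2=1/2-\theta$. ∎

**Proof of Theorem 7.** Rescale values so that $u_{\min}=1$. Then $y_b=u_b$ and $W=\sum_by_b$.

Fix $b$. On pairs consisting of an item and its reception vector, consider the measure $d\nu_b=\theta_eX_b\,d\Pr\,d\mu$. It is supported on $\{n\ge1\}$, and its mass is $c_b\le1$ by Lemma 5. By (1),
$$y_b=\int\frac1{n\theta_e}\,d\nu_b .$$
Complete $\nu_b$ to a probability measure by adding an atom of mass $1-c_b$ on which the integrand is $0$. Since $\varphi$ is convex and $\varphi(0)=0$, Jensen's inequality gives
$$\varphi(y_b)\le\int\varphi\Big(\frac1{n\theta_e}\Big)d\nu_b .$$
Sum over $b$, using $\sum_bX_b=n$. Then apply Lemma 6 to the law of $n$ conditioned on $n\ge1$; items that are never covered contribute nothing. This yields
$$
\begin{aligned}
\sum_b\varphi(y_b)&\le\int\Pr(n\ge1)\,\mathbb E\Big[n\theta_e\,\varphi\Big(\frac1{n\theta_e}\Big)\,\Big|\,n\ge1\Big]d\mu\\
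&\le\kappa^2\int\big(2\theta_e\,\mathbb E[n]-\Pr(n\ge1)\big)\,d\mu\\
&=\kappa^2\Big(2\sum_bc_b-W\Big)\le\kappa^2(2K-W).
\end{aligned}
$$
The last expression equals $\kappa^2\sum_b(2-y_b)$. ∎

**Proof of Corollary 8.** Keep the normalization $u_{\min}=1$, so that $W\ge K$. Let $\bar y$ be the average reward of some $r$ builders. Convexity, nonnegativity of $\varphi$, and Theorem 7 give
$$r(\bar y-h)_+^2\le r\varphi(\bar y)\le\kappa^2K .$$
Thus $\bar y\le h+\kappa\sqrt{K/r}$. Taking $r=1$ proves part 1. The group's share is $r\bar y/W\le r\bar y/K$, which proves part 2.

For $y\ge1$, we have $y^2\le(1+h)y-h+\varphi(y)$. Summing and applying Theorem 7 gives
$$\sum_by_b^2\le(1+h-\kappa^2)W-(h-2\kappa^2)K .$$
With $\tau=K/W$, it follows that
$$K\cdot\mathrm{HHI}\le(1+h-\kappa^2)\tau-(h-2\kappa^2)\tau^2\le\frac{(1+h-\kappa^2)^2}{4(h-2\kappa^2)}<\frac{8.0478}{5.9748}<1.347 .$$
This proves part 3. ∎

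**Proof of Proposition 9.** Set
$$\ell=\Big\lfloor\sqrt{(K/r-1)/2}\Big\rfloor\ge3,\qquad m=2\ell,\qquad v=\beta m,\qquad q=\frac1{\sqrt2},\qquad a=\kappa+\beta(1-q)^m .$$
Then $\kappa\le a\le2/3$. Since $K/r\ge19$, we also have
$$\kappa\sqrt{K/r}\ge v\ge\kappa\sqrt{K/r-1}-2\beta\ge\kappa\sqrt{K/r}-1 .$$

*Step 1: The instance.* A *cluster* consists of one hub region and $m$ spoke regions. The hub has a source of value $v$, received with probability $1$ at the hub and with probability $q$ at each spoke of the cluster. Each spoke has a source of value $a$, received with probability $1$ at that spoke. All other reception probabilities are zero.

Form $r$ groups. Each has $\ell+1$ clusters, one favorite, and $\ell m$ ordinary builders. This uses $r(2\ell^2+1)\le K$ builders. Each remaining builder is always sent to its own *spare* region, which has a source of value $1$ received exactly there.

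*Step 2: The advice.* Independently in each group, choose one cluster uniformly at random and call it *vacated*. Send the favorite to its hub. Assign the ordinary builders by a uniformly random bijection to the spokes of the other $\ell$ clusters, which we call *full*.

If $k$ builders occupy spokes of a cluster whose hub is empty, each obtains an expected fraction
$$\psi(k)=\frac{1-(1-q)^k}{k}$$
of the hub's value. This fraction is nonincreasing in $k$, and $v\psi(m)=1-a$. So ordinary and spare builders earn $1$, while favorites earn $v$.

*Step 3: Deviations.* Moving to someone else's spare region yields $1/2$. A favorite that moves to a spoke of its own vacated cluster earns $a+qv\le v$, because $(1-q)v\ge6\beta(1-q)>2/3$.

Every other move to a different region is bounded by the following table.

| Destination | Cluster is full | Cluster is vacated |
|---|---|---|
| Spoke | $1-a/2$ | $a+qv/2$ |
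| Hub | $\kappa$ | $v/2$ |

At a spoke of a full cluster, the mover gets $a/2$ from the spoke's source and at most $v\psi(m)=1-a$ from the hub's. At the hub of a full cluster, at least $m-1$ builders remain at the spokes, so the mover gets at most
$$v\,\mathbb E\Big[\frac1{1+\mathrm{Bin}(m-1,q)}\Big]\le\frac v{mq}=\kappa .$$
In a vacated cluster, the only other builder is the favorite at the hub, which gives the last column.

Given the mover's recommendation, the destination cluster is vacated with probability $\pi\in\{0,\frac1{\ell+1},\frac1\ell\}$. Since $a\le1-a/2$, a move to a spoke yields at most
$$1-\frac a2+\frac{qv}{2\ell}=1-\frac a2+\frac\kappa2\le1 .$$
A move to a hub yields at most $\kappa+v/(2\ell)=\kappa+\beta=1$. The advice is therefore a CE.

Finally, the uncovered value is $r\big(ma+\ell v(1-q)^m\big)=O(r\ell)=O(\sqrt{rK})$, while $W\ge K$. ∎

**Proof of Proposition 10.** Take $m+2$ clusters of $m$ regions each. Latency is $0$ within a region, $\Delta/2$ between distinct regions of a cluster, and $\Delta$ between clusters. This is a metric. Transactions from the first half of the round give each cluster a common pool of value $m/2$. Those from the second half give each region a pool of value $1/2$ that is received only there.

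Send the favorite to a designated region of a uniformly random cluster. Assign the other $m(m+1)$ builders by a uniformly random bijection to the regions of the remaining clusters. The favorite earns $(m+1)/2$, which is the most that any builder can earn. Every other builder earns
$$u=\frac12+\frac m2f(m)\le1 .$$

Such a builder loses by moving within its cluster, since it would then share a regional pool. If it moves to another cluster, it finds the favorite's cluster with probability $1/(m+1)$. Using $f(2)\le1/2$ and $f(m+1)\le f(m)$, its expected reward is at most
$$\frac1{m+1}\Big(\frac12+\frac m4\Big)+\frac m{m+1}\Big(\frac14+\frac m2f(m)\Big)\le\frac12+\frac m2f(m)=u .$$
So the advice is a CE, with dispersion at least $(m+1)/2>\sqrt K/2$. ∎

**Proof of Theorem 11.** Normalize $u_{\min}=1$. Let $v_i$ be the total source value in region $i$, and let $n_i$ be the random number of builders there. Each of them earns $v_i/n_i$. Put $S=\{i:v_i>1\}$. If $S$ is empty, no reward exceeds $1$ and we are done. For $i\in S$, define the load
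$$Y_i=\frac{n_i+1}{v_i}.$$
Any builder that chooses $j\in S$, with the others held fixed, earns at least $1/Y_j$.

*Step 1: Unconditional deviations.* The CCE condition for a poorest builder gives
$$\mathbb E[1/Y_j]\le1\qquad(j\in S). \tag{4}$$
By Jensen's inequality, $\mathbb E[Y_j]\ge1$, that is, $\mathbb E[n_j]\ge v_j-1$. Therefore
$$\sum_{j\in S}(v_j-1)\le K. \tag{5}$$

*Step 2: Conditional deviations.* Fix $i,j\in S$, possibly equal. Summing the CE condition for the move from $i$ to $j$ over all builders gives
$$v_i\ge v_i\Pr(n_i\ge1)\ge\mathbb E[n_i/Y_j].$$
Add (4) and divide by $v_i$ to obtain
$$\mathbb E[Y_i/Y_j]\le1+1/v_i. \tag{6}$$

*Step 3: Loads are close to a common level.* Define
$$w_i=v_i(v_i-1),\qquad\Omega=\sum_{i\in S}w_i,\qquad\bar Y=\frac1\Omega\sum_{i\in S}w_iY_i .$$
By convexity and (4), $\mathbb E[1/\bar Y]\le1$. Multiply (6) by $w_iw_j/\Omega$, sum over $i,j\in S$, and use (5). This gives
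$$\mathbb E\Big[\sum_{j\in S}w_j\frac{\bar Y}{Y_j}\Big]\le\Omega+K .$$
Since $\sum_jw_jY_j/\bar Y=\Omega$ identically, we conclude that
$$\mathbb E\Big[\sum_{j\in S}w_j\frac{\bar Y}{Y_j}\Big(1-\frac{Y_j}{\bar Y}\Big)^2\Big]\le K. \tag{7}$$

*Step 4: A large reward requires an unusually light load.* Fix a builder $b$. Let $j=s_b$, let $P=v_j/n_j$ be its reward in the drawn profile, and put
$$T=\big(P-1-2/\bar Y\big)_+ .$$
Suppose $T>0$. Then $v_j\ge P>1$, so $j\in S$ and $w_j\ge P(P-1)$. Moreover, $Y_j\le2/P<\bar Y$. The $j$th summand in (7) is therefore at least
$$P(P-1)\cdot\frac{\bar YP}2\Big(1-\frac2{P\bar Y}\Big)^2=\frac{\bar Y}2(P-1)\Big(P-\frac2{\bar Y}\Big)^2\ge\frac{\bar YT^3}2 .$$
All summands in (7) are nonnegative, so $\mathbb E[\bar YT^3]\le2K$. By Hölder's inequality and $\mathbb E[\bar Y^{-1/2}]\le\mathbb E[1/\bar Y]^{1/2}\le1$,
$$\mathbb E[T]\le\mathbb E[\bar YT^3]^{1/3}\,\mathbb E[\bar Y^{-1/2}]^{2/3}\le(2K)^{1/3}.$$
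Hence $u_b=\mathbb E[P]\le\mathbb E[T]+1+2\,\mathbb E[1/\bar Y]\le(2K)^{1/3}+3$. ∎

**Proof of Proposition 12.** Let $m=\lfloor(2K)^{1/3}\rfloor\ge2$ and $\ell=m(m-1)/2$. Take $\ell+1$ regions of value $m$. Send the favorite to a uniformly random one. Assign $\ell m$ ordinary builders uniformly at random to the others, $m$ to each. This uses $1+m^2(m-1)/2\le K$ builders. Give each remaining builder its own spare region of value $1$.

Every source is covered. The favorite earns $m$, which it cannot improve, and all others earn $1$. Moving to someone else's spare region yields $1/2$. A non-favorite that moves to a different region of value $m$ meets the favorite with conditional probability $\pi\le1/\ell$. It then earns
$$\pi\,\frac m2+(1-\pi)\frac m{m+1}=\frac{m+\pi\ell}{m+1}\le1 .$$
So the advice is a CE. ∎

**Proof of Proposition 13.** Let $g$ be either $0$ or $\lfloor K/60\rfloor$. For large $K$, set
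$$M=K-19g,\qquad m=\lfloor\sqrt M\rfloor-2,\qquad N=\lceil m/\sqrt2\rceil,\qquad H=(N-1)m,\qquad A=M+3g-1-H .$$

*Step 1: The distribution.* There is one favorite, there are $g$ *middle* builders, and the other $K-1-g$ builders are ordinary. Regions are of three types.

- There are $N$ regions of value $\kappa m$. A uniformly random one holds the favorite alone. Each of the others holds $m$ ordinary builders.
- There are $4g$ regions of value $4$. The middle builders occupy $g$ of them alone, by a uniformly random injection. Each of the others holds five ordinary builders.
- There are $A$ regions of value $2$. Each holds one ordinary builder.

The number of ordinary positions is $H+15g+A=K-1-g$. They are filled by a uniformly random bijection.

*Step 2: Rewards.* The favorite earns $\kappa m$, and each middle builder earns $4$. The ordinary builders have a common expected reward $u$ and together earn $\kappa H+12g+2A$. This total exceeds their number by
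$$(\kappa-1)H-3g+A=M-1-\sqrt2H .$$
Since $m^2-\sqrt2m\le\sqrt2H\le m^2$, the excess is at least $4\sqrt M-5$ and at most $O(\sqrt K)$. Also $M\ge41K/60$, so for large $K$,
$$(N-1)(4\sqrt M-5)=(2\sqrt2+o(1))M\ge K .$$
It follows that
$$\frac N{N-1}\le u\le1+O(K^{-1/2}).$$
In particular, $u_{\min}=u$ for large $K$.

*Step 3: Deviations.* Let $v_i$ be the value of region $i$ and $n_i$ its occupancy. For the three types of region, $\mathbb E[v_i/(n_i+1)]$ is at most
$$\kappa m\Big(\frac1{2N}+\frac1m\Big)\le\kappa\Big(\frac1{\sqrt2}+1\Big)=1,\qquad 4\Big(\frac14\cdot\frac12+\frac34\cdot\frac16\Big)=1,\qquad\frac22=1,$$
respectively. A builder $b$ that always chooses region $i$ therefore earns at most
$$1+\mathbb E\big[\mathbf 1\{s_b=i\}\,v_i/n_i\big].$$
For large $K$, every type that is present has at least $N$ regions. The distribution is invariant under permuting the regions of a type, so the last expectation is at most $u_b/N$. Finally, $1+u_b/N\le u_b$, because $u_b\ge N/(N-1)$. The distribution is therefore a CCE.

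*Step 4: The two choices of $g$.* For $g=0$, the dispersion is $\kappa m/u=\kappa\sqrt K-O(1)$. For $g=\lfloor K/60\rfloor$,
$$\frac1K\sum_bu_b\to\frac{59+4}{60}=\frac{21}{20},\qquad\frac1K\sum_bu_b^2\to\frac{59+16+41\kappa^2}{60}.$$
These give the stated limit of $K\cdot\mathrm{HHI}$, which equals $1.3464\ldots$ ∎
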